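# Demand Side Management with Private Constraints: a Threshold in the Efficiency and Fairness Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daily proportional billing is socially optimal, recovers the system cost and cannot be manipulated, but it is unfair. We ask whether any mechanism with these properties can be fairer. We consider $N$ consumers of comparable size with private scheduling constraints, at least four time periods, and smooth, strongly convex costs that scale with the population. Suppose that a consumer may declare any polytope of schedules with her daily energy. Take any deterministic mechanism with relative efficiency loss $o(1/(N^2\log N))$ and relative budget imbalance $o(1/N)$, in which a false declaration saves $o(1/(N\log N))$ of an average bill. We prove that, in the worst case, it is asymptotically no fairer than daily proportional billing, whose fairness index tends to a positive constant. If finite unions of polytopes may be declared, the logarithms disappear. Conversely, allowing any one of the three defects, at order $1/N^2$, $1/N$ or $1/N$ respectively, brings the index down to $O(1/N)$. The thresholds are therefore tight for unions of polytopes, and tight up to a logarithm for polytopes. The lower bound uses constraints that couple time periods, and does not cover mechanisms that accept only hourly power bounds.

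## I. Introduction

In a Demand Side Management (DSM) program, households let a scheduler move their flexible consumption, and the provider divides the resulting cost among them. Only a household knows which schedules it can accept. The billing rule has to elicit this information, lead to a cheap schedule and recover its cost. It should also charge each consumer according to the burden she puts on the system.

Mohsenian-Rad *et al.* [1] divide the cost in proportion to daily energy. This daily proportional (DP) billing meets the first three requirements, but it ignores when a consumer uses electricity. Baharlouei *et al.* [2], [3] proposed hourly proportional billing, together with a fairness index that compares bills with externalities. Jacquot, Beaude, Gaubert and Oudjane [4], [5] bounded the price of anarchy of the hourly rule. On data from 30 households, they found that it loses about 0.1% in efficiency and divides the index by three. The Vickrey–Clarke–Groves (VCG) mechanism of Samadi *et al.* [6] is optimal and truthful, but does not balance the budget.

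These works compare particular rules. They leave open whether the tradeoff reported in [4] is a feature of those rules or of the problem itself.

The classical impossibility theorems do not settle this. When agents have private *valuations*, optimality, truthfulness and budget balance are generically incompatible [7]–[9]. Nath and Sandholm [10] quantify the loss for arbitrary bounded valuations, and Moulin [11] studies the imbalance of efficient demand games. With private *constraints*, however, DP has all three properties, and optimal truthful mechanisms need not be of VCG type. Private time flexibility also appears in [12], where resistance to concealment conflicts with core stability for customers who share service dates.

We make two contributions, for consumers of comparable size and smooth, strongly convex costs that scale with the population.

The main one is a lower bound (Theorem 1). It applies to deterministic mechanisms that accept arbitrary polytopes of schedules over at least four periods. If such a mechanism is close enough to optimal, balanced and truthful, then it is asymptotically no fairer than DP in the worst case. We assume nothing about the form of the bills or the information they use.

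The second (Theorem 2) shows that our three tolerances are the right ones, up to a logarithm for polytopes and up to constants for unions of polytopes. Relaxing any one of them gives a fairness index of $O(1/N)$.

Section II describes the model and Section III the indicators. Section IV treats DP and states the lower bound. Section V gives three fair mechanisms. Section VI proves the lower bound.

## II. Energy Consumption Model

### A. Consumers and constraints

A provider serves $N\ge3$ consumers over $H$ periods. Let $S=\{m\in\mathbb R_+^H:\sum_h m^h=1\}$. Consumer $n$ needs a publicly known energy $E_n\in[\underline E,\overline E]$, where $\underline E>0$. Units are chosen so that $\sum_nE_n=N$. Her acceptable schedules form a private nonempty set $X_n\subset E_nS$.

In [1], [4], this set is given by an energy requirement and hourly power bounds for each appliance. Temperature and ramping limits add linear inequalities involving several periods. Appliances that cannot be interrupted make the set nonconvex. We consider two domains, and attach a parameter $\Lambda$ to each:

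- the *convex domain*, where $X_n$ is any polytope, and $\Lambda=\log N$;
- the *general domain*, where $X_n$ is any finite union of polytopes, and $\Lambda=1$.

### B. System cost functions

The cost of the aggregate load $\ell=\sum_nx_n$ is
$$C(\ell)=N\,\Gamma(\ell/N),\qquad \Gamma(m)=\sum_h\Gamma_h(m^h).$$
Each $\Gamma_h$ is $C^3$ on $[0,1]$, with $\Gamma_h(0)=0$, $\Gamma_h'\ge0$ and $\Gamma_h''>0$. Generation capacity thus grows with the population, and an average bill is of order one. Quadratic costs of flexible load, as in [4], are a special case.

We write $p(m)=\nabla\Gamma(m)$ for the marginal prices and $\bar p(m)=p(m)\cdot m$ for their mean. Both $\Gamma$ and $\bar p$ are bounded away from zero on $S$. Implied constants depend on $H,\Gamma,\underline E,\overline E$. There are constants $0<\mu\le L$ such that, on $[0,N]^H$,
$$\frac{\mu}{N}|\ell'-\ell|^2\le C(\ell')-C(\ell)-\nabla C(\ell)\cdot(\ell'-\ell)\le\frac{L}{N}|\ell'-\ell|^2.\tag{1}$$

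For an instance $X=(X_n)_n$, let $C^*(X)$ be the minimal cost and $C^*_{-n}(X)$ the minimal cost without consumer $n$.

### C. Mechanisms

**Definition 1.** *Mechanism.* A mechanism maps each declared instance $X$ to schedules $x_n(X)\in X_n$ and bills $b_n(X)\in\mathbb R$. It is deterministic, and Borel measurable for the Hausdorff distance. Its social cost is $\mathrm{SC}(X)=C(\sum_nx_n(X))$.

This includes deterministic decentralized protocols, in which declaring $X_n'$ means running one's scheduler with the constraints $X_n'$. We do not require anonymity, continuity or nonnegative bills.

## III. Measuring Efficiency and Fairness

### A. Efficiency, budget and incentives

**Definition 2.** *Inefficiency, imbalance and manipulability.* These are, respectively,
$$I=\sup_X\frac{\mathrm{SC}(X)}{C^*(X)}-1,\qquad B=\sup_X\left|\frac{\sum_nb_n(X)}{\mathrm{SC}(X)}-1\right|,$$
$$G=\sup\big\{b_n(X)-b_n(X_n',X_{-n})\;:\;x_n(X_n',X_{-n})\in X_n\big\},$$
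where the last supremum is over $n$, $X$ and $X_n'$.

Thus $G$ is the most that a consumer can save by a false declaration that still gives her an acceptable schedule. A mechanism is *optimal* if $I=0$, *balanced* if $B=0$ and *truthful* if $G=0$.

### B. Fairness and marginal prices

The externality of consumer $n$ is $V_n=C^*-C^*_{-n}>0$. We use the worst case of the index of [3], [4].

**Definition 3.** *Fairness index.* For a mechanism with positive total revenue,
$$F=\sup_X\sum_n\left|\frac{V_n}{\sum_iV_i}-\frac{b_n}{\sum_ib_i}\right|.$$
Smaller values are fairer.

Given $X$, let $\hat\ell$ minimize $C$ on $\sum_n\operatorname{conv}X_n$. Put $\hat p=\nabla C(\hat\ell)$ and $\pi_n=\min_{x\in X_n}\hat p\cdot x$.

**Lemma 1.** *We have $\sum_n\pi_n=\hat p\cdot\hat\ell$. Let $X'$ be obtained from $X$ by replacing at most two sets by other declarations or by $\{0\}$, and put $\pi_n'=\min_{x\in X_n'}\hat p\cdot x$. Then*
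$$C^*(X')=C(\hat\ell)+\sum_n(\pi_n'-\pi_n)+O(1/N),$$
*and every optimal aggregate load of $X'$ is within $O(1)$ of $\hat\ell$.*

*Proof.* By first-order optimality, $\hat\ell$ minimizes $\hat p\cdot\ell$ on $\sum_n\operatorname{conv}X_n$. Hence $\hat p\cdot\hat\ell=\sum_n\pi_n$, and $\hat\ell\in\sum_n\operatorname{conv}Y_n$, where $Y_n=\{x\in X_n:\hat p\cdot x=\pi_n\}$.

By the Shapley–Folkman lemma [13], a point in a sum of convex hulls in $\mathbb R^H$ has a decomposition in which all but at most $H$ terms belong to the sets themselves. Changing at most $H+2$ terms of this decomposition of $\hat\ell$ gives points $y_n\in X_n'$ with $\hat p\cdot y_n=\pi_n'$ and $|\sum_ny_n-\hat\ell|=O(1)$. The upper bound on $C^*(X')$ follows from (1).

Conversely, (1) shows that every load $\ell'$ feasible for $X'$ satisfies
$$C(\ell')\ge C(\hat\ell)+\sum_n(\pi_n'-\pi_n)+\frac\mu N|\ell'-\hat\ell|^2 .$$
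This gives the lower bound and the last claim. ∎

In particular,
$$V_n=\pi_n+O(1/N),\qquad\sum_n\left|\frac{V_n}{\sum_iV_i}-\frac{\pi_n}{\sum_i\pi_i}\right|=O(1/N).\tag{2}$$

## IV. Daily Proportional Billing: the Fairest Optimal Rule

### A. Definition

DP selects an optimal schedule and charges $b_n=E_nC^*(X)/N$. Here and below, ties between schedules are broken lexicographically. Define
$$\phi(m)=\sum_hm^h\left|\frac{p^h(m)}{\bar p(m)}-1\right|,\qquad\Phi=\max_{m\in S}\phi(m).$$

We have $\Phi\le2$. For $H\ge2$ we also have $\Phi>0$, since strictly increasing marginal prices cannot all agree throughout the interior of $S$. For nearly linear costs with two price levels in ratio $R$, $\Phi$ is close to $2(\sqrt R-1)/(\sqrt R+1)$. This is about $0.51$ for the peak to off-peak ratio $R=2.84$ used in [4].

### B. Properties

**Proposition 1.** *On either domain, DP has $I=B=G=0$ and $F\le\Phi+O(1/N)$.*

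*Proof.* Optimality and balance hold by definition. As in [1], a false declaration that yields an acceptable schedule cannot bring the cost below $C^*(X)$, so $G=0$.

Write $\hat\ell=Nm=\sum_n\hat x_n$, with $\hat x_n\in\operatorname{conv}X_n$ and $\hat p\cdot\hat x_n=\pi_n$. Then
$$\sum_n\left|\frac{\pi_n}{N\bar p(m)}-\frac{E_n}N\right|=\frac1N\sum_n\left|\sum_h\hat x_n^h\Big(\frac{p^h(m)}{\bar p(m)}-1\Big)\right|\le\phi(m).$$
Now apply (2). ∎

Our main result is that this bound cannot be improved, even by mechanisms that only approximate the three properties of DP.

**Theorem 1.** *Let $H\ge4$. For every $\varepsilon>0$, there are $\kappa>0$ and $N_0$, depending only on $\varepsilon,H,\Gamma,\underline E,\overline E$, with the following property. For $N\ge N_0$ and on either domain, every mechanism such that*
$$N^2\Lambda\,I+N\,B+N\Lambda\,G\le\kappa\tag{3}$$
*has $F\ge\Phi-\varepsilon$.*

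In particular, for $H\ge4$, the best fairness index among optimal, balanced and truthful mechanisms tends to $\Phi$, and DP attains this limit. The proof is in Section VI.

## V. Marginal Billing: Fairness

### A. Definition of three mechanisms

For $\ell\ne0$, let $\theta(\ell)=C(\ell)/(\nabla C(\ell)\cdot\ell)>0$. This is the factor by which marginal prices must be scaled to recover the cost. Let $\theta_n$ be its value at the optimal load without $n$, and $\theta_{ni}=\theta_{in}$ its value at the optimal load without $n$ and $i$.

1. **Scaled VCG billing.** Select an optimal schedule and charge $b_n=\theta_nV_n$.

2. **Residual billing.** Fix in advance a consumer $s$ and a point $x^0\in E_sS$. Replace $X_s$ by $\{x^0\}$, and give every other consumer her schedule and bill under scaled VCG billing. Then give $s$ the schedule in $X_s$ that minimizes the total cost, and charge her the remainder of that cost.

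3. **Pairwise billing.** Select an optimal schedule and charge
$$b_n=\frac{C^*}N+\frac1N\sum_{i\ne n}\theta_{ni}\,\big(C^*_{-i}-C^*_{-n}\big).$$

These rules adapt known devices. The residual claimant goes back to [7]; see also [10], [14]. Letting third parties set the terms between two agents is an idea from impartial division [15].

### B. Properties

**Theorem 2.** *On either domain, the three mechanisms satisfy the following bounds.*

| Mechanism | $I$ | $B$ | $G$ | $F$ |
|---|---|---|---|---|
| Scaled VCG | $0$ | $O(1/N)$ | $0$ | $O(1/N)$ |
| Residual | $O(1/N^2)$ | $0$ | $0$ | $O(1/N)$ |
| Pairwise | $0$ | $0$ | $O(1/N)$ | $O(1/N)$ |

*Moreover, under pairwise billing, enlarging one's declared set never raises one's bill.*

*Proof.* Put $\hat\theta=\theta(\hat\ell)$, so that $\sum_n\hat\theta\pi_n=C(\hat\ell)$. Near $\hat\ell$, the numerator and denominator of $\theta$ are of order $N$ and are $O(1)$-Lipschitz. By Lemma 1, every scaling factor used above is therefore $\hat\theta+O(1/N)$. By (2), the bound on $F$ follows once we show
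$$\sum_n|b_n-\hat\theta\pi_n|=O(1).\tag{4}$$

*Scaled VCG billing.* We have $b_n=\hat\theta\pi_n+O(1/N)$, which gives (4) and the bound on $B$. Neither $\theta_n$ nor $C^*_{-n}$ depends on the declaration of $n$. A false declaration with an acceptable schedule cannot lower $C^*$. Hence $G=0$.

*Residual billing.* The preceding argument gives truthfulness for $n\ne s$. Consumer $s$ cannot affect the schedules or bills of the others, and she receives her cheapest acceptable schedule. Hence $G=0$, and $B=0$ by definition.

Let $\ell'$ be the optimal load of the modified instance. By Lemma 1, $|\ell'-\hat\ell|=O(1)$ and
$$C(\ell')=C(\hat\ell)+\hat p\cdot x^0-\pi_s+O(1/N).$$
Take $y\in X_s$ with $\hat p\cdot y=\pi_s$. Since $\nabla C(\ell')=\hat p+O(1/N)$,
$$\mathrm{SC}\le C(\ell'-x^0+y)=C(\hat\ell)+O(1/N)\le C^*+O(1/N).$$
This gives $I=O(1/N^2)$. Lemma 1 also gives $b_n=\hat\theta\pi_n+O(1/N)$ for $n\ne s$. Hence $b_s=\hat\theta\pi_s+O(1)$, and (4) holds.

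*Pairwise billing.* The pairwise terms cancel in the sum of the bills, so $B=0$. Enlarging $X_n$ cannot raise $C^*$ or $C^*_{-i}$, and it leaves $C^*_{-n}$ and $\theta_{ni}$ unchanged. This proves the last statement of the theorem.

If $n$ declares $X_n'$, Lemma 1 gives $C^*_{-i}-C^*_{-n}=\pi_n'-\pi_i+O(1/N)$. Her bill is then $\hat\theta\pi_n'+O(1/N)$. Taking $X_n'=X_n$ gives (4). If a false declaration yields an acceptable schedule, then $C^*(X_n',X_{-n})\ge C^*(X)$, so $\pi_n'\ge\pi_n-O(1/N)$. Hence $G=O(1/N)$. ∎

Under residual billing, the bill of $s$ may be off by order one. If $s$ is drawn uniformly beforehand, every expected bill is $\hat\theta\pi_n+O(1/N)$.

## VI. Proof of the Lower Bound

We build random instances whose optimal cost oscillates, with amplitude of order $1/N$, according to the parity of an integer that every consumer can change. A bill that responds to its owner's peak consumption must reproduce this oscillation. If a constant fraction of the bills did so, their sum would oscillate by order one, which the budget condition forbids.

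Alternating sums are a classical test of budget balance [8], and a parity perturbation is used in [16] to study efficient trade. Lemma 3 below is in the spirit of the path argument of [17]. The difficulties here are to produce the oscillation with convex sets, and to transfer it to bills of unknown form.

Fix $\varepsilon$ and a mechanism satisfying (3) with $\kappa\le1$. Throughout, $N$ is large. Constants may now depend on $\varepsilon$, but not on $\kappa$ or the mechanism. Since $\Phi\le2$, we may assume $F\le2$, which gives $\sum_n|b_n|\le3\sum_nb_n$. Hence there is $\delta=O(\kappa/(N\Lambda))$ such that, on every instance,
$$\mathrm{SC}\le C^*+\delta,\qquad\sum_nb_n=C^*+O(\kappa),\qquad\sum_n|b_n|=O(N).\tag{5}$$

### A. A plane of schedules

Choose $m$ in the relative interior of $S$ with $\phi(m)>\max(0,\Phi-\varepsilon/4)$. Write $p=p(m)$ and $\bar p=\bar p(m)$.

Split the periods into those with $p^h>\bar p$ and the others. Normalizing the two restrictions of $m$ gives $m=w^+m^++w^-m^-$, with $m^\pm\in S$ and $w^\pm>0$. Put
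$$u^\pm=p\cdot m^\pm-\bar p,\qquad d=\frac{m^+-m^-}{u^+-u^-}.$$
Then $u^-<0<u^+$, $p\cdot d=1$ and $m^\pm=m+u^\pm d$. The law giving mass $w^\pm$ to $u^\pm$ has mean zero and absolute first moment $\bar p\,\phi(m)$.

We smooth this law. Choose $u^-<\alpha<0<\beta<u^+$ and a probability density
$$\rho(u)=\omega(u)P(u)^{33},\qquad P(u)=\big((u-\alpha)(\beta-u)\big)_+,$$
with $\omega$ smooth and positive on $\mathbb R$, such that
$$\int u\rho=0,\qquad\int|u|\rho\ge\bar p\,(\Phi-\varepsilon/2).\tag{6}$$
To obtain it, take $\alpha,\beta$ close to $u^-,u^+$, and mix two densities of this form concentrated near $\alpha$ and near $\beta$.

Since $H\ge4$, there is a vector $v$ with
$$\sum_hv^h=0,\qquad p\cdot v=0,\qquad d^\top\nabla^2\Gamma(m)v=0,\qquad v^\top\nabla^2\Gamma(m)v=2.$$

We identify the pair $(u,y)$ with the schedule $E_nm+ud+yv$. The coordinate $u$ measures peak consumption, while $y$ is free of cost to first order. Fix $\alpha'\in(u^-,\alpha)$ and $\beta'\in(\beta,u^+)$. For a small constant $\tau>0$, each rectangle
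$$R_n=[E_n\alpha',E_n\beta']\times[-3\tau,3\tau]$$
lies in $E_nS$.

Let $M=\lceil N^{3/5}\rceil$, $\tilde C(U,Y)=C(Nm+Ud+Yv)$ and $\psi(Y)=\tilde C(0,Y)$. Note that $\psi'(0)=0$. For $U=O(N^{1/5})$ and $Y=O(M)$, Taylor's formula and the choice of $v$ give
$$\begin{aligned}\partial_U\tilde C&=1+O(N^{-4/5}),&\partial_Y\tilde C&=\psi'(Y)+O(N^{-6/5}),\\ \psi'(Y)&=O(N^{-2/5}),&\psi''(Y)&=2/N+O(N^{-7/5}).\end{aligned}\tag{7}$$
By convexity, $\tilde C$ remains increasing in $U$ for larger $U$.

### B. Instances with an oscillating optimal cost

Consumer $n$ has two parameters:
$$u_n\in J_n=[E_n\alpha-N^{-1/5},\,E_n\beta+N^{-1/5}],\qquad z_n\in\{0,1,2,3\}.$$
Set
$$U=\sum_nu_n,\qquad k=\sum_nz_n-\lfloor3N/2\rfloor+2M,\qquad\Delta=\frac{\tau^2}N,\qquad r=N^{-3}.$$
Let $y(z)=\tau(z-3/2)+y_0$, where the constant $y_0=O(M/N)$ is chosen so that
$$Z:=\sum_ny(z_n)=(k+1/2)\tau .$$

For $n\le2M$, put $\tau_n=\tau$ and $\eta_n=\psi'(n\tau)$. For $n>2M$, put $\tau_n=\eta_n=0$. The set of consumer $n$ is $X_n(u_n,z_n)$, where
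$$X_n(u,z)=\big\{(u',y'):\ y(z)-\tau_n\le y'\le y(z)+r,\ \ u+\eta_n(y(z)-y')_+\le u'\le E_n\beta'\big\}.\tag{8}$$
This is a convex polygon in $R_n$, which shrinks as $u$ grows. Each of the first $2M$ consumers can lower her $y$-coordinate by up to $\tau$, provided she raises her $u$-coordinate at rate $\eta_n$.

Call the parameters *typical for $n$* if
$$|U-u_n|\le N^{1/5}\quad\text{and}\quad M\le k-z_n\le3M.$$
This condition involves only the other consumers.

**Lemma 2.** *There are numbers $\Psi_k$, for $M\le k\le3M+3$, such that*
$$\Psi_{k+1}-\Psi_k=O(N^{-2/5}),\qquad\Psi_{k+1}-2\Psi_k+\Psi_{k-1}=\Delta\Big(1+\frac{(-1)^k}2\Big)+O(N^{-7/5}),\tag{9}$$
*and such that the following holds. Suppose the parameters are typical for $n$, and $n$ changes hers so that $(u_n,k)$ becomes $(u_n',k')$. Then $C^*$ changes by*
$$u_n'-u_n+\Psi_{k'}-\Psi_k+O\big(N^{-4/5}|u_n'-u_n|+N^{-6/5}\big).\tag{10}$$

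*Proof.* Let $\Theta$ be the convex piecewise linear function on $[0,2M\tau]$ with $\Theta(0)=0$ and slope $\eta_i$ on $[(i-1)\tau,i\tau]$. It is the least increase in the aggregate $u$-coordinate needed to lower the aggregate $y$-coordinate by a given amount. We have $0\le\Theta=O(N^{1/5})$.

Setting $r=0$ in (8) changes $C^*$ by $O(Nr)$. Since $\tilde C$ increases in its first argument,
$$C^*=W(U,Z)+O(N^{-2}),\qquad W(U,Z)=\min_T\tilde C\big(U+\Theta(T),Z-T\big).$$
Define also
$$\Psi(Z)=\min_T\,\big[\Theta(T)+\psi(Z-T)\big],\qquad\Psi_k=\Psi\big((k+1/2)\tau\big).$$

Let $T^*$ and $T^\circ$ be minimizers in these two problems, and put $Y^*=Z-T^*$, $Y^\circ=Z-T^\circ$. Both value functions are convex. Each is touched from above by the smooth function obtained by freezing $T$. Hence they are differentiable, with
$$\nabla W=\nabla\tilde C(U+\Theta(T^*),Y^*),\qquad\Psi'(Z)=\psi'(Y^\circ).$$

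Extend $\Theta$ by $+\infty$ outside its interval. The optimality conditions are $\psi'(Y^\circ)\in\partial\Theta(T^\circ)$ and $\partial_Y\tilde C/\partial_U\tilde C\in\partial\Theta(T^*)$. By (7), this ratio equals $\psi'(Y^*)+e$ with $e=O(N^{-6/5})$. Monotonicity of $\partial\Theta$ gives
$$\big(\psi'(Y^*)+e-\psi'(Y^\circ)\big)(Y^\circ-Y^*)\ge0.$$
Since $\psi'$ is increasing, $|\psi'(Y^*)-\psi'(Y^\circ)|\le|e|$. Therefore
$$\partial_UW=1+O(N^{-4/5}),\qquad\partial_ZW=\Psi'(Z)+O(N^{-6/5}).$$
Integrating proves (10). The first part of (9) follows from (7).

The optimality condition for $\Psi$ can be solved explicitly. For $1\le i<2M$:

- if $Z\in[(2i-1)\tau,2i\tau]$, then $Y^\circ=i\tau$;
- if $Z\in[2i\tau,(2i+1)\tau]$, then $Y^\circ=Z-i\tau$.

So on $(k\tau,(k+1)\tau)$ we have $\Psi''=0$ for odd $k$, and $\Psi''=2/N+O(N^{-7/5})$ for even $k$. The second difference in (9) equals
$$\int\Psi''\big((k+1/2)\tau+s\big)\,(\tau-|s|)_+\,ds.$$
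The kernel has mass $3\tau^2/4$ on the central interval and $\tau^2/4$ on its two neighbours together. This proves (9). ∎

### C. Comparing two declarations

**Lemma 3.** *Fix parameters that are typical for $n$. Let $A$ and $A'$ be two sets of the form (8) for consumer $n$, with*
$$C^*(A',X_{-n})\ge C^*(A,X_{-n})+\Delta/20 .$$
*If $\kappa$ is small enough, then $b_n(A,X_{-n})\le b_n(A',X_{-n})+O(\kappa/N)$.*

*Proof.* We build a chain of $O(\Lambda)$ declarations from $A'$ to $A$, each containing the schedule assigned to the previous one. The bill rises by at most $G\le\kappa/(N\Lambda)$ at each link, so this suffices.

For $x\in R_n$, put $g(x)=C^*(\{x\},X_{-n})$. By (5), the schedule $x$ assigned to a declaration $A''\subset R_n$ satisfies
$$g(x)\le\min_{A''}g+\delta.\tag{11}$$
Let $x_0$ be the schedule assigned to $A'$, and let $x^\circ=(u^\circ,y^\circ)$ minimize $g$ on $A$. Then $g(x_0)\ge g(x^\circ)+\Delta/20$.

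*General domain.* For small $\kappa$ we have $\delta<\Delta/20$. By (11), the schedule assigned to $A\cup\{x_0\}$ lies in $A$. The chain is $A'$, $A\cup\{x_0\}$, $A$.

*Convex domain.* Let $q(x)$ be the gradient of $\tilde C$ at the optimal aggregate load of $(\{x\},X_{-n})$. At this optimum the other consumers lie on the lower boundaries of their polygons. So (7) applies, and $q(x)=(1+o(1),\,O(N^{-2/5}))$. First-order optimality and (1) give a constant $K>0$ such that
$$0\le g(x')-g(x)-q(x)\cdot(x'-x)\le\frac KN|x'-x|^2\qquad(x,x'\in R_n).\tag{12}$$

Choose an interval of length $r$ that contains $y^\circ$ and lies in the $y$-range of $A$. Let $y^c$ be its midpoint. Suppose $x_t$ has been constructed, and its $y$-coordinate is at distance $e_t>r/2$ from $y^c$. Put
$$h_t=\min(e_t,\ \tau/\log N),\qquad D_t=4\delta+8Kh_t^2/N.$$
Let $\tilde x_t$ be the point whose $y$-coordinate is $h_t$ closer to $y^c$, and which satisfies $q(x_t)\cdot(\tilde x_t-x_t)=-D_t$. The $u$-coordinates of $x_t$ and $\tilde x_t$ differ by $O(D_t+N^{-2/5}h_t)$. Hence
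$$\delta+\frac KN|\tilde x_t-x_t|^2\le\delta+\frac{2Kh_t^2}N+O\Big(\frac{D_t^2}N\Big)\le\frac{D_t}2 .$$

The next declaration is the segment $[x_t,\tilde x_t]$. Write its assigned schedule as $x_{t+1}=x_t+s(\tilde x_t-x_t)$, with $s\in[0,1]$. By (11) and (12),
$$g(x_t)-sD_t\le g(x_{t+1})\le g(\tilde x_t)+\delta\le g(x_t)-D_t/2 .$$
So $s\ge1/2$, and $g$ falls by at most $D_t$.

Each step thus reduces $e_t$ by at least $h_t/2$. It follows that $\sum_th_t\le12\tau$, and that $e_t\le r/2$ after $O(\log N)$ steps. For small $\kappa$ and large $N$,
$$\sum_tD_t=O\Big(\delta\log N+\frac1{N\log N}\Big)\le\frac{\Delta}{40}.$$

By (11) and (12), the $u$-coordinate of $x_0$ is within $o(1)$ of $J_n$. The bounds above show that it moves by $o(1)$ in total. By induction, all the segments therefore lie in $R_n$.

The last point $x=(u,y)$ satisfies $|y-y^c|\le r/2$ and $g(x)\ge g(x^\circ)+\Delta/40$. By (12), $q(x)\cdot(x-x^\circ)\ge\Delta/40$. Since $|y-y^\circ|\le r$, this gives $u\ge u^\circ+r$. The lower boundary of $A$ has slope at most one in absolute value, so $x\in A$. This completes the chain. ∎

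### D. Averaging over one consumer

We now draw the parameters at random. The $z_n$ are independent, with $\mathbb P(z_n=j)=w_j:=\binom3j/8$. Independently of them, the vector $(u_n)_n$ has density proportional to
$$\operatorname{sech}\big(N^{-1/10}U\big)\prod_n\rho_n(u_n),\qquad\rho_n(u)=\rho(u/E_n)/E_n .$$
The first factor keeps $U$ small while leaving each $u_n$ almost independent of the others. Write $\mathbb E_n$ for expectation conditional on the parameters of all consumers but $n$. We need two facts.

**(a)** *With probability $1-O(N^{-10})$, the parameters are typical for every $n$.*

Under $\prod_n\rho_n$, the variable $U$ is a sum of bounded independent centred terms, with variance of order $N$. By the Berry–Esseen theorem, its distribution function is within $O(N^{-1/2})$ of the corresponding Gaussian one. The event $|U|\le N^{1/10}$ thus has probability of order $N^{-2/5}$, and the normalizing constant is at least of this order. Under our law, it follows that
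$$\mathbb P\big(|U|>N^{1/5}/2\big)=O\big(N^{2/5}e^{-N^{1/10}/2}\big).$$
Hoeffding's inequality gives $\mathbb P(|k-2M|>M/2)\le e^{-\Omega(N^{1/5})}$. This proves (a).

**(b)** *The conditional density of $u_n$ is $\tilde\rho=\gamma\rho_n$, where, on bounded intervals, $\gamma=1+O(N^{-1/10})$ and the first three derivatives of $\gamma$ are $O(1)$.*

This holds because the first three derivatives of $\log\operatorname{sech}$ are bounded.

Put $\chi=(-1)^{k+1}$. Let $b_n^0$ be the bill that $n$ would receive if $u_n$ were replaced by $0$.

**Lemma 4.** *There is a constant $c>0$ such that, for small $\kappa$ and parameters typical for $n$,*
$$\mathbb E_n[\chi b_n]\ge\frac cN\,\mathbb E_n|b_n-b_n^0|-O(\kappa/N)-O(N^{-11/10})\big(1+\mathbb E_n|b_n|\big).$$

*Proof.* Put $k_0=k-z_n$ and $\chi_j=(-1)^{k_0+j+1}$. The weights $w_j\chi_j$ form a multiple of a third difference, so they annihilate polynomials in $j$ of degree at most two. By (9),
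$$\sum_jw_j\chi_j\Psi_{k_0+j}=\Delta/8+O(N^{-7/5}).\tag{13}$$

Let $f_j(u)=b_n(X_n(u,j),X_{-n})$ for $u\in J_n$. Fix a reference value $i\in\{0,1,2,3\}$. The sets (8) are nested, so $f_i(u)\le f_i(u')+G$ for $u\le u'$. Hence $f(u)=\inf_{u'\ge u}f_i(u')$ is nondecreasing and within $G$ of $f_i$.

Put
$$a_j=\Psi_{k_0+j}-\Psi_{k_0+i}-\chi_j\Delta/16=O(N^{-2/5}).$$
Take $u$ in the support of $\rho_n$. By (10), the optimal cost for $(u,j)$ minus the optimal cost for $(u+a_j,i)$ is $\chi_j\Delta/16+O(N^{-6/5})$. Lemma 3, applied in the direction given by $\chi_j$, yields
$$\chi_jf_j(u)\ge\chi_jf(u+a_j)-O(\kappa/N).$$
Integrating and changing variables, we get
$$\mathbb E_n[\chi b_n]\ge\int_{J_n}f(u)\sum_jw_j\chi_j\,\tilde\rho(u-a_j)\,du-O(\kappa/N).\tag{14}$$

By (9), $a_j=(j-i)\lambda+O(1/N)$ for some $\lambda=O(N^{-2/5})$. Together with (13), this gives
$$\sum_jw_j\chi_j=0,\qquad\sum_jw_j\chi_ja_j=\frac\Delta{16}+O(N^{-7/5}),\qquad\sum_jw_j\chi_ja_j^2=O(N^{-7/5}).$$
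Since $|a_j|^3=O(N^{-6/5})$, Taylor's formula yields
$$\sum_jw_j\chi_j\,\tilde\rho(u-a_j)=-\frac\Delta{16}\tilde\rho'(u)+O(N^{-6/5})\,Q(u).\tag{15}$$
Here $Q(u)=(P(u/E_n)+N^{-2/5})^{30}$. By (b), it bounds, up to a constant, the first three derivatives of $\tilde\rho$ within distance $\max_j|a_j|$ of $u$.

*The error term.* If $P(u/E_n)\ge N^{-1/30}$, then $Q(u)=O(N^{1/10})\tilde\rho(u)$. Otherwise $Q(u)=O(1/N)$. By (5), $|f|=O(N)$. Since $w_i\ge1/8$, we also have $\int|f|\tilde\rho\le8\,\mathbb E_n|b_n|+1$. So the error term of (15) contributes $O(N^{-11/10})(1+\mathbb E_n|b_n|)$ to (14).

*The main term.* Integration by parts gives $-\int f\tilde\rho'=\int\tilde\rho\,df$, where $df$ is a nonnegative measure. The form of $\rho$ implies $\tilde\rho(u)=O(\tilde\rho(s))$ whenever $s$ lies between $0$ and $u$. Bound $|f(u)-f(0)|$ by the $df$-measure of the closed interval between $0$ and $u$. Fubini's theorem then gives
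$$\int|f(u)-f(0)|\,\tilde\rho(u)\,du\le O(1)\int\tilde\rho\,df .$$
So the main term is at least $(c/N)\int|f-f(0)|\tilde\rho$.

Finally, replace $f$ by $f_i$, at a cost of $O(\kappa/N)$, and average over $i$ with the weights $w_i$. ∎

### E. End of the proof of Theorem 1

Take expectations in Lemma 4 and sum over $n$. By (a) and (5), atypical parameters contribute $o(1)$, and
$$\frac cN\sum_n\mathbb E|b_n-b_n^0|\le\mathbb E\Big[\chi\sum_nb_n\Big]+O(\kappa)+o(1)\le\mathbb E[\chi C^*]+O(\kappa)+o(1).$$
Averaging first over $z_1$, and using (10) and (13), gives $\mathbb E[\chi C^*]=O(1/N)$. Therefore
$$\frac1N\sum_n\mathbb E|b_n-b_n^0|\le O(\kappa)+o(1).\tag{16}$$
On average, a bill hardly depends on its owner's peak consumption.

It remains to compare bills with externalities. For typical parameters, the optimal load is $Nm+O(M)$, so $\hat p=p+o(1)$. By (2) and (5),
$$V_n=E_n\bar p+u_n+o(1),\qquad\sum_nV_n=N\bar p\,(1+o(1)),\qquad\sum_nb_n=N\Gamma(m)(1+o(1)).$$

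Put $\sigma_n=\operatorname{sgn}(u_n)-\int\operatorname{sgn}(u)\rho(u)\,du$. Both vectors of shares sum to one, so every instance satisfies
$$F\ge\sum_n\sigma_n\Big(\frac{V_n}{\sum_iV_i}-\frac{b_n}{\sum_ib_i}\Big).$$
Taking expectations and using (a) and (5),
$$F\ge\frac1{N\bar p}\sum_n\mathbb E\big[\sigma_n(E_n\bar p+u_n)\big]-\frac1{N\Gamma(m)}\sum_n\mathbb E[\sigma_nb_n]-o(1).\tag{17}$$

By (b) and (6), $\mathbb E_n\sigma_n=o(1)$ and $\mathbb E_n[\sigma_nu_n]=E_n\int|u|\rho+o(1)$, uniformly. The first term of (17) is therefore at least $\Phi-\varepsilon/2-o(1)$.

Since $b_n^0$ does not depend on $u_n$,
$$\big|\mathbb E[\sigma_nb_n]\big|\le2\,\mathbb E|b_n-b_n^0|+o(1)\,\mathbb E|b_n^0|.$$
By (5) and (16), $\sum_n\mathbb E|b_n^0|=O(N)$. So the second term of (17) is $O(\kappa)+o(1)$, and
$$F\ge\Phi-\varepsilon/2-O(\kappa)-o(1).$$
Choosing $\kappa$ small and then $N_0$ large proves the theorem. ∎

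## VII. Conclusion

Under the assumptions of Section II and with at least four periods, the tradeoff between efficiency and fairness is inherent. Among deterministic mechanisms that are optimal, balanced and truthful, daily proportional billing is asymptotically the fairest in the worst case. The tradeoff is also very uneven. A relative efficiency loss of order $1/N^2$ takes the fairness index from a constant to $O(1/N)$, while keeping exact balance and truthfulness. This supports the view of [4] that a small loss of efficiency is worth accepting.

For unions of polytopes, the orders of all three thresholds are determined. For polytopes, a factor $\log N$ separates our bounds on inefficiency and manipulability. Theorem 1 makes no claim about randomized mechanisms, or about mechanisms that accept only the hourly power bounds of [1], [4], since its proof uses constraints that couple periods. We also do not claim that the rate $O(1/N)$ for the fairness index is optimal.
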